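\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower error bounds of mean estimators in general norms:\\ VC dimension against Gaussian dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median-of-means (MOM) estimators recover a mean vector in any norm, with an error governed by the weak variance and the VC dimension of the dual extreme points. For Gaussian data, the VC dimension can be replaced by the Gaussian (or Dvoretzky) dimension $k$ of the norm. We show that for other data no estimator can make this replacement, and that the gap can be exponential. There is a norm on $\R^d$ in which every Gaussian law needs $O(\log d)$ samples, while laws of finite variance need $d^{1/3-o(1)}$ and the VC bound is sharp up to a logarithm. Heavy tails are not the cause: $d^{\gamma}$ samples, with $\gamma>0$, can be necessary even when all norm-one functionals of the data are uniformly sub-Gaussian. We determine which conditions on these marginals remove the gap. The sample complexity is polynomial in $k$ for all norms if and only if the tails are required to decay like $\exp(-e^{u^\alpha})$ for some $\alpha>0$. In the other direction, MOM with $O(\sqrt{kd})$ blocks succeeds in every norm.
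\end{abstract}

\section{Introduction}

A central aim of robust statistics is to estimate the mean $\mu$ of a random vector $Y\in\R^d$, from $N$ independent copies, as accurately as if the data were Gaussian. The sample mean does not achieve this when the tails are heavy. Nevertheless, a finite variance is enough on the real line, by the median-of-means (MOM) method or Catoni's estimator \cite{Cat}, and in the Euclidean norm, by a theorem of Lugosi and Mendelson \cite{LM1}.

For a general norm with dual unit ball $\B^*$, the benchmark is the following. If $Y$ is Gaussian and $G=Y-\mu$, then with probability at least $1-\delta$ the sample mean satisfies
\begin{equation}\label{gauss}
\|\bar\mu_N-\mu\|\le \frac{\E\|G\|+R\sqrt{2\log(1/\delta)}}{\sqrt N},
\qquad R^2=\sup_{v\in\B^*}\E\ip{Y-\mu}{v}^2 .
\end{equation}
Depersin and Lecu\'e \cite{DL} showed that this is optimal up to constants. Under two moments, Lugosi and Mendelson \cite{LM2} obtained (\ref{gauss}) up to constants and an additional Rademacher complexity. Mendelson and Zhivotovskiy \cite[Section 1.1]{MZ} state the natural conjecture that some procedure attains a bound of Gaussian type.

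The Rademacher complexity can be very large under heavy tails. Depersin \cite{Dep}, and subsequently Wang, Chen, Wang and Zhang \cite{WCWZ}, used instead the VC dimension of the set $\B_0^*$ of extreme points of $\B^*$. When a fraction $\varepsilon$ of the data is corrupted, their bound for the MOM estimator is
\begin{equation}\label{vc}
\|\widehat\mu-\mu\|\lesssim R\left(\sqrt{\frac{\VC(\B_0^*)}{N}}+\sqrt{\frac{\log(1/\delta)}{N}}+\sqrt\varepsilon\right).
\end{equation}

Two recent works are closest to ours. Bartl and Mendelson \cite{BM} reach the Gaussian rate by generic chaining, given rough prior knowledge of the $L_2$ distances between the functionals. Aden-Ali et al.\ \cite{ACHLZ} determine the minimax risk in $\ell_p^d$ under identity covariance and find a regime in which the Gaussian rate fails. That regime requires $N<\min(p,\log d)$, which is at most the order of the sample size that Gaussian data need anyway. For larger $N$ they recover the Gaussian rate.

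\begin{remark}[Distribution-dependent complexity]
In learning theory, Dudley, Kulkarni, Richardson and Zeitouni \cite{DKRZ} showed that a class with small metric entropy under each distribution of a family need not be learnable when the distribution is unknown. Our examples are in that spirit. The additional difficulty is that we need small complexity under \emph{every} covariance of bounded weak variance, including those unrelated to the hard family.
\end{remark}

\paragraph{Motivation.}
In (\ref{vc}) the distribution enters only through $R$, and the norm only through one number. Which number is the right one? The Gaussian lower bound shows that it is at least of order
\[
k=\sup_G\,(\E\|G\|/R)^2,
\]
where the supremum is over all centered Gaussian vectors. For $\ell_2^d$, $\ell_\infty^d$ and the operator norm, $k$ and $\VC(\B_0^*)$ have the same order. For $\ell_p^d$ with $2<p<\infty$ they differ, and at constant confidence $k$ is the right number \cite{ACHLZ}. This suggests two questions.
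\begin{enumerate}
\item Can $\VC(\B_0^*)$ always be replaced by $k$, or at least by a power of $k$?
\item If not, does the replacement become possible when the marginals $\ip{Y}{v}$, $v\in\B^*$, have light tails?
\end{enumerate}
The first question asks for much less than (\ref{gauss}). The estimator only has to compete with the hardest Gaussian law of the same weak variance, whatever its covariance.

\paragraph{Our contributions.}
\begin{itemize}
\item We answer the first question negatively. In a norm with $k=O(\log d)$, every estimator has error at least $R\sqrt{d^{1/3-o(1)}/N}$ under two moments, and (\ref{vc}) is sharp up to a logarithm (Theorem \ref{two}).
\item We prove that an exponential gap remains for uniformly sub-Gaussian marginals, and even for tails $\exp(-u^\beta)$ with arbitrarily large $\beta$ (Theorem \ref{light}).
\item We settle the second question on the polynomial scale. A tail condition on the marginals gives sample complexity polynomial in $k$, in all norms, exactly when it is doubly exponential (Theorem \ref{dich}).
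\item As a complement, we show that $\VC(\B_0^*)$ can always be replaced by $\sqrt{kd}$ (Theorem \ref{upper}).
\end{itemize}

Section \ref{s2} fixes the notation and definitions. Section \ref{s3} treats laws with two moments and Section \ref{s4} treats light tails. Section \ref{s5} lists what remains open, and the Appendix contains all proofs.

\section{Preliminary}\label{s2}

\subsection{Notation}
We write $E=(\R^d,\|\cdot\|)$ for a normed space and $\ip{\cdot}{\cdot}$ for the standard inner product. A finite spanning set $T\subset\R^d$ defines the norm
\[
\|x\|_T=\max_{t\in T}|\ip tx|,
\]
whose dual ball is the convex hull of $T\cup(-T)$. The letters $C,c$ denote positive universal constants, which may change from line to line, and $a\lesssim b$ means $a\le Cb$. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. One exists in every order that is a power of two, and we take it to have a row of ones.

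A Young function is a convex, nondecreasing, unbounded function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Its Orlicz norm is $\|\zeta\|_\psi=\inf\{r>0:\E\psi(|\zeta|/r)\le1\}$. For the law $P$ of a vector $Y$ with mean $\mu$, put
\[
R_\psi(P)=\sup_{v\in\B^*}\|\ip{Y-\mu}{v}\|_\psi .
\]
The choice $\psi(u)=u^2$ gives the quantity $R=R(P)$ in (\ref{gauss}). We set $\psi_\beta(u)=e^{u^\beta}-1$.

\begin{definition}[Sample complexity]
$N_\psi(E)$ is the least $N$ for which some estimator satisfies $\Pp(\|\widehat\mu-\mu\|\le1)\ge2/3$ under every law with $R_\psi(P)\le1$.
\end{definition}

\subsection{VC dimension and Gaussian dimension}
For $V\subset\R^d$, $\VC(V)$ is the largest size of a set shattered by the halfspaces $\{x:\ip xv\ge0\}$, $v\in V$. If $V$ is finite, then $\VC(V)\le\log_2|V|$.

\begin{definition}[Gaussian dimension]
$k(E)$ is the supremum of $(\E\|G\|)^2$ over the centered Gaussian vectors $G$ with $R(G)\le1$.
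\end{definition}

Up to universal constants, $k(E)$ is the largest dimension of a subspace of $E$ that is $2$-isomorphic to a Euclidean space, and
\begin{equation}\label{dv}
c\log(4d)\le k(E)\le d ;
\end{equation}
see \cite[Chapter 4]{Pis}. By (\ref{gauss}), the sample mean of any Gaussian law has error $O(R\sqrt{k(E)/N})$ at constant confidence. So $O(k(E))$ Gaussian samples give accuracy $R$.

\subsection{Contamination model}
The clean sample $Y_1,\dots,Y_N$ is i.i.d. We observe $X_1,\dots,X_N$, with $X_i=Y_i$ outside a set $\mathcal O$ of at most $\varepsilon N$ indices chosen by an adversary. Contamination appears only in Theorem \ref{upper}. All our lower bounds hold for clean data, and for randomized estimators that know the norm and the bound on $R_\psi$.

\subsection{Median of mean}
Let $K$ divide $N$. Split the sample into $K$ equal blocks, with means $\bar X_1,\dots,\bar X_K$. For $V=\B^*$ or $V=\B_0^*$, the MOM estimator of \cite{LM2,Dep,WCWZ} is
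\begin{equation}\label{mom}
\widehat\mu_K\in\operatorname*{argmin}_{y\in\R^d}\ \sup_{v\in V}\big|\mathrm{Med}\big(\ip{\bar X_j}{v}:j\le K\big)-\ip yv\big| .
\end{equation}

\section{Mean estimation with two moments}\label{s3}

\begin{theorem}\label{two}
Let $d$ be sufficiently large, let $\log d\le\kappa\le d/\log d$, and put
\[
D=\kappa^{2/3}d^{1/3}(\log d)^{-4/3}.
\]
There is a normed space $E$ of dimension $d$, with $k(E)\le C\kappa$ and $\VC(\B_0^*)\le CD\log d$, that has the following property. For every $N\ge D$ and every estimator $\widehat\mu$, some law with $R\le1$ satisfies
\[
\Pp\left(\|\widehat\mu-\mu\|\ge c\sqrt{\frac DN}\right)\ge\frac12 .
\]
\end{theorem}

Taking $\kappa=\log d$, the smallest order allowed by (\ref{dv}), we obtain the following.

\begin{corollary}\label{cor}
For all large $d$ there is a norm on $\R^d$ in which the minimax error at constant confidence is $O(R\sqrt{(\log d)/N})$ for Gaussian laws, whereas for laws of finite variance and $N\ge d^{1/3}$ it is at least
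\[
cR\sqrt{\frac{d^{1/3}}{N(\log d)^{2/3}}}\ \gtrsim\ R\sqrt{\frac{\VC(\B_0^*)}{N\log d}} .
\]
\end{corollary}

Thus the VC term in (\ref{vc}) describes a real statistical cost that no Gaussian law detects. The gap does not close as $N\to\infty$.

The norm is built from a random code of sparse sign vectors. Each codeword serves both as a norming functional and, after scaling, as a possible mean. An observation reveals one coordinate of the codeword, so many observations are needed to identify it. To keep $k(E)$ small we add $O(d)$ further functionals, which force every admissible Gaussian vector to be flat. The code is list-decodable, in the sense that a flat vector correlates with only a few codewords. Lemma \ref{peaks} turns this property into a bound that holds for all covariances at once.

The next theorem limits how large such a gap can be.

\begin{theorem}\label{upper}
In every normed space $E$ of dimension $d$, if $K\ge C\big(\sqrt{k(E)\,d}\vee\varepsilon N\big)$, then with probability at least $1-2e^{-K/256}$ the estimator (\ref{mom}) satisfies
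\[
\|\widehat\mu_K-\mu\|\le10R\sqrt{K/N}.
\]
\end{theorem}

\begin{remark}
Among norms with $k(E)\le C\log d$, the largest possible sample complexity under two moments therefore lies between $d^{1/3}$ and $d^{1/2}$, up to logarithms. For the estimator (\ref{mom}) with $V=\B^*$, the exponent $1/2$ cannot be lowered \cite[Theorem 1.2]{ACHLZ}.
\end{remark}

\section{Mean estimation with light tails}\label{s4}

The laws in Theorem \ref{two} are heavy-tailed. Our main result shows that the phenomenon does not depend on this.

\begin{theorem}\label{light}
Let $\beta\ge2$ and $\gamma=1/(90+12\beta)$. For every $d\ge d_0(\beta)$ there is a normed space $E$ of dimension $d$, with $k(E)\le C\log d$, that has the following property. For every $N\le d^\gamma$ and every estimator $\widehat\mu$, some law with
\[
\sup_{v\in\B^*}\E\exp\big(|\ip{Y-\mu}v|^\beta\big)\le2
\qquad\text{satisfies}\qquad
\Pp\big(\|\widehat\mu-\mu\|\ge d^\gamma\big)\ge\frac34 .
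\]
\end{theorem}

At $N=\lfloor d^\gamma\rfloor$, the error for every Gaussian law with $R\le1$ tends to zero polynomially in $d$. For the laws in the theorem it tends to infinity polynomially, although for $\beta>2$ their marginals have lighter tails than a Gaussian variable.

\begin{remark}
For $\beta=2$ the assumption is a common sub-Gaussian parameter for all norm-one functionals. This is the usual assumption in $\ell_2^d$ and in $\ell_\infty^d$, where it gives the Gaussian rate. It is weaker than requiring $\|\ip{Y-\mu}v\|_{\psi_2}\lesssim\|\ip{Y-\mu}v\|_{L_2}$ for every $v$. The latter gives the Gaussian rate in every norm, by the majorizing measure theorem \cite{Tal}.
\end{remark}

We can identify exactly how light the tails must be for $k(E)$ to control the problem polynomially.

\begin{theorem}\label{dich}
For a Young function $\psi$, the following are equivalent.
\begin{enumerate}
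\item[(i)] There are constants $A,a>0$ such that $N_\psi(E)\le A\,k(E)^a$ for every finite-dimensional normed space $E$.
\item[(ii)] There is $\alpha>0$ such that $\psi(u)\ge\exp(\exp(u^\alpha))$ for all sufficiently large $u$.
\end{enumerate}
\end{theorem}

The lower bounds in both theorems come from one construction.

\begin{proposition}\label{main}
Let $n$ be a sufficiently large even integer, and let $h\ge1$ be an integer with $\log h\le n/10$. There are a normed space $E$ of dimension $d\le8000\,n^{84}h^6$, with $k(E)\le C\log d$, and a finite family $\mathcal P$ of laws on $E$ such that:
\begin{enumerate}
\item[(a)] $R_\psi(P)\le2(1+\psi(1))$ for every $P\in\mathcal P$ and every Young function with $\psi(n^2)\le e^h$;
\item[(b)] if $N\le n/(4\log d)$, then every estimator has error greater than $n/3$, with probability at least $3/4$, under some $P\in\mathcal P$.
\end{enumerate}
\end{proposition}

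In Section \ref{s3} an observation takes only polynomially many values. It has large norm, so some marginal must be heavy-tailed. Light tails call for exponentially many nearly disjoint observations, each revealing little about the mean, within polynomial dimension. We obtain them by restricting a bivariate polynomial over a finite field to a random curve, a device familiar from the local decoding of polynomials \cite{GS}. The mean encodes a surface, and an observation is the indicator of a random curve on that surface.

\section{Discussion}\label{s5}

By (\ref{dv}) and Theorem \ref{upper}, the sample complexity under two moments is at most $e^{Ck(E)}$. Corollary \ref{cor} and Theorem \ref{light} show that this exponential dependence is attained. Hence a complexity measure that is valid in every norm, under assumptions on the tails of the marginals, cannot be bounded by a power of $k(E)$, unless the tails are doubly exponential.

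Several questions remain. We have not closed the gap between the exponents $1/3$ and $1/2$ in Section \ref{s3}, and we have not tried to optimize $\gamma$ in Theorem \ref{light}. Our norms use random subcodes, so they are not explicit. Finally, the covariance varies within our hard families, and we do not know whether Theorem \ref{light} holds with a known covariance.

\appendix
\section{Appendix: Lemmas and Technical Proofs}

We use the following standard facts; see \cite{BLM} for the first three and \cite{Ful} for the last.

\begin{proposition}\label{facts}
\begin{enumerate}
\item (Bernstein) Let $S$ be a sum of independent centered variables bounded by $b$ in absolute value, with $\E S^2\le\sigma^2$. Then $\Pp(|S|>\sigma\sqrt{2t}+bt)\le2e^{-t}$ for $t>0$, and $\|S\|_{L_p}\le C(\sigma\sqrt p+bp)$ for $p\ge2$.
\item The expected maximum modulus of $L$ centered Gaussian variables of variance at most $1$ is at most $\sqrt{2\log(2L)}$. A centered Gaussian vector satisfies $\operatorname{Var}\|G\|\le R(G)^2$.
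\item (Sudakov) For a centered Gaussian vector $G$ and $\theta>0$, the ball $\B^*$ contains a $\theta$-net for the seminorm $\|\ip G\cdot\|_{L_2}$ whose size is at most $\exp\big((C_0\E\|G\|/\theta)^2\big)$, with $C_0$ universal.
\item (B\'ezout) Two coprime nonzero polynomials in $\F[x,y]$, of total degrees at most $r$, have at most $r^2$ common zeros in $\F^2$.
\end{enumerate}
\end{proposition}

We also use \emph{padding}. A space $E$ of dimension $d'<d$ may be replaced by $E\oplus_\infty\ell_\infty^{d-d'}$, with the data equal to zero in the new coordinates. This preserves $R_\psi$ and all lower bounds on the error, and it increases $\sqrt{k(E)}$ by at most $\sqrt{2\log(2d)}$.

The first lemma is a form of the principle that a Gaussian field with a large maximum has many near-maximizers; compare Chatterjee \cite{Cha} and Ding, Eldan and Zhai \cite{DEZ}.

\begin{lemma}\label{peaks}
Let $T\subset\R^d$ be a finite spanning set, $\phi$ a norm, and $L\ge2$. Suppose that for every $x\in\R^d$, at most $L$ elements $t\in T$ satisfy $|\ip tx|>\phi(x)$. Then every centered Gaussian vector with $\max_{t\in T}\E\ip tG^2\le1$ satisfies
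\[
\E\|G\|_T\le C\big(\E\phi(G)+\sqrt{\log L}\big).
\]
\end{lemma}

\begin{proof}
Let $w=\E\|G\|_T$, let $G'$ be an independent copy of $G$, and let $S=\{t\in T:|\ip tG|>\phi(G)\}$. Treating $t\in S$ and $t\notin S$ separately gives
\[
\|G+G'\|_T\le\max\big(\|G\|_T,\|G'\|_T\big)+\max_{t\in S}|\ip t{G'}|+\phi(G),
\]
where an empty maximum is zero. The left side has expectation $\sqrt2\,w$. The first term on the right has expectation at most $w+1$, because $\operatorname{Var}\|G\|_T\le1$. The second has expectation at most $\sqrt{2\log(2L)}$, because $S$ is independent of $G'$. Hence $(\sqrt2-1)w\le1+\sqrt{2\log(2L)}+\E\phi(G)$.
\end{proof}

The second lemma is the random coding argument for list decoding \cite{Eli},, combined with a net.

\begin{lemma}\label{code}
Let $\phi$ be a norm on $\R^d$, and let $H,\Lambda\ge1$. Let $a$ be a random vector such that, for every $x$,
\[
|\ip ax|\le\Lambda\phi(x)\ \text{ always},\qquad\Pp\big(|\ip ax|>\phi(x)\big)\le e^{-H}.
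\]
Let $a_1,\dots,a_M$ be independent copies of $a$, with $M=\lfloor e^{H-1}\rfloor$. With probability at least $1-e^{-2}$, for every $x$ there are at most $L=\lceil d\log(3\Lambda)\rceil+2$ indices $i$ with $|\ip{a_i}x|>2\phi(x)$.
\end{lemma}

\begin{proof}
The unit sphere of $\phi$ contains a $1/\Lambda$-net of size at most $(3\Lambda)^d$. For a net point $x'$, the probability that $L$ indices satisfy $|\ip{a_i}{x'}|>1$ is at most $(Me^{-H})^L\le e^{-L}$. Take a union bound. If $\phi(x)=1$ and $\phi(x-x')\le1/\Lambda$, then $|\ip{a_i}x|>2$ implies $|\ip{a_i}{x'}|>1$.
\end{proof}

\begin{lemma}\label{count}
Let $P_1,\dots,P_M$ be supported on a common finite set $\Omega\subset E$, with means pairwise more than $2r$ apart. Suppose that $M\ge4|\Omega|^{N_0}$ for an integer $N_0\ge1$.
\begin{enumerate}
\item[(a)] If $N\le N_0$, every estimator has error greater than $r$, with probability at least $3/4$, under some $P_i$.
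\item[(b)] Let $N\ge N_0$ and $p=N_0/(4N)$. Let $P_i'$ be the law of $\xi Y/\sqrt p$, where $Y\sim P_i$ and $\xi$ is an independent Bernoulli$(p)$ variable. Every estimator has error greater than $r\sqrt p$, with probability at least $1/2$, under some $P_i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any output is within distance $r$ of at most one mean. Summing over the possible samples, the success probabilities add up to at most $|\Omega|^{N_0}\le M/4$. This proves (a). In (b), the means are multiplied by $\sqrt p$. By Markov's inequality, with probability at least $3/4$ at most $N_0$ of the Bernoulli variables equal one. Conditionally on any such outcome, the same count bounds the average success probability by $1/4$. The unconditional average is thus at most $1/2$.
\end{proof}

\begin{lemma}\label{pack}
Consider subsets of a set with at most $S$ elements, each of size at least $s$, with pairwise intersections of size at most $r$. If $j=2S/s$ is an integer and $jr\le s$, then there are fewer than $j$ such subsets.
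\end{lemma}

\begin{proof}
The union of $j$ of them would have at least $js-\binom j2r>js/2=S$ elements.
\end{proof}

\subsection{Proof of Theorem \ref{two}}

\begin{proof}
Put $\ell=\log d$ and $H=(\kappa^2d/\ell)^{1/3}=D\ell$. Note that $H\ge\kappa\ge\ell$. Let $\lambda$ and $s$ be the largest powers of two not exceeding $H/\kappa$ and $H^2\ell/\kappa$, respectively. Then $s\lambda\le d$, and $s\ge H\ell/2\ge16H$ for large $d$. We work in $\R^{s\lambda}$, with basis $e_{j,u}$ for $j\le s$ and $u\le\lambda$, and pad at the end.

\emph{The code.} Let $a=\sum_{j\le s}\epsilon_je_{j,u_j}$, where the signs $\epsilon_j$ and the indices $u_j$ are independent and uniform. For fixed $x$, $\ip ax$ is a sum of independent centered terms bounded by $\|x\|_\infty$, and its variance is $\|x\|_2^2/\lambda$. By Bernstein's inequality with $t=2H$, Lemma \ref{code} applies with $\Lambda=s$ and
\[
\phi(x)=2\sqrt{H/\lambda}\,\|x\|_2+2H\|x\|_\infty .
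\]
Let $a_1,\dots,a_M$ be as in that lemma. By Hoeffding's inequality, the probability that $\ip{a_i}{a_{i'}}\ge s/2$ for some $i\ne i'$ is at most $M^2e^{-s/8}\le e^{-2}$. Fix an outcome in which this does not happen and the conclusion of Lemma \ref{code} holds.

\emph{The norm.} Let $T$ consist of the vectors $a_i$, the vectors $\sqrt s\,e_{j,u}$, and the rows of a Hadamard matrix of order $s\lambda$. We use the norm $\|\cdot\|_T$. After padding, the dual ball has at most $2(M+3d)$ extreme points, so $\VC(\B_0^*)\le CH$.

Let $G$ be a centered Gaussian vector with $R(G)\le1$. The average of $\E\ip tG^2$ over the Hadamard rows equals $\E\|G\|_2^2$, so $\E\|G\|_2\le1$. Each coordinate of $G$ has variance at most $1/s$. Therefore
\[
\E\phi(G)\le2\sqrt{H/\lambda}+2H\sqrt{2\log(2d)/s}\le C\sqrt\kappa .
\]
For any $x$, at most $\lceil d\log(3s)\rceil+2+2d\le d^2$ elements of $T$ satisfy $|\ip tx|>2\phi(x)$. Lemma \ref{peaks} gives $k(E)\le C\kappa$.

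\emph{The laws.} Let $P_i$ be uniform on the $s$ signed basis vectors whose sum is $a_i$. Its mean is $\mu_i=a_i/s$. Under $P_i$ we have $\E\ip tY^2\le1$ for every $t\in T$, and hence for every $t\in\B^*$. For $i\ne i'$,
\[
\|\mu_i-\mu_{i'}\|_T\ge\ip{a_i}{\mu_i-\mu_{i'}}=1-\ip{a_i}{a_{i'}}/s>1/2 .
\]
The common support has at most $2d$ points. For large $d$, the integer $N_0=\lfloor D/2\rfloor$ satisfies $N_0\ge D/3$ and $M\ge4(2d)^{N_0}$. Apply Lemma \ref{count}(b) with $r=1/4$. The laws $P_i'$ have the same second moments as the $P_i$, so $R(P_i')\le1$. The error bound is $\frac14\sqrt{N_0/(4N)}\ge c\sqrt{D/N}$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

The proof adds Sudakov's inequality to the net argument of \cite{LM2}.

\begin{proof}
Assume $R>0$, the other case being trivial. Let $\bar Y_j$ be the clean block means and $Z_j=\sqrt{N/K}\,(\bar Y_j-\mu)/R$. Put $\sigma(v)=\|\ip{Z_1}v\|_{L_2}$, so that $\sigma\le1$ on $\B^*$. Write $k=k(E)$ and $\theta=16C_0\sqrt{k/K}$. By Sudakov's inequality, $\B^*$ contains a $\theta$-net for $\sigma$ of size at most $e^{K/256}$.

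For a net point $v$, Chebyshev's inequality gives $\Pp(|\ip{Z_j}v|>4)\le1/16$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-K/256}$, each net point has $|\ip{Z_j}v|>4$ for at most $K/8$ blocks.

For the remainders, let $W=\sup_{\sigma(u)\le\theta}\sum_j\min(|\ip{Z_j}u|,1)$. Symmetrization and contraction give
\[
\E W\le K\theta+4\,\E\sup_{\sigma(u)\le\theta}\sum_j\epsilon_j\ip{Z_j}u\le K\theta+4\theta\sqrt{Kd}\le K/16,
\]
where the last step uses $K\ge C\sqrt{kd}\ge Ck$. By the bounded difference inequality, $W\le K/8$ with probability at least $1-e^{-K/128}$.

At most $K/8$ blocks contain a corrupted point. Hence, on the two events above, every $v\in\B^*$ satisfies $|\ip{\bar X_j-\mu}v|\le5R\sqrt{K/N}$ for at least $5K/8$ blocks. The objective in (\ref{mom}) is then at most $5R\sqrt{K/N}$ at $\mu$, and so also at $\widehat\mu_K$. The triangle inequality finishes the proof.
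\end{proof}

\subsection{Proof of Proposition \ref{main}}

\begin{proof}
Put $\Delta=nh$ and $b=4\Delta^2$. Let $q$ be the power of two with
\begin{equation}\label{q}
10\,n^{26}\Delta^2\le q<20\,n^{26}\Delta^2 .
\end{equation}
For large $n$ we have $\log q\le n/2$. Let $\F$ be the field with $q$ elements. Our vector space consists of the functions $z:\F^3\to\R$, so $d=q^3\le8000\,n^{84}h^6$. For $A\subset\F^3$ we write $z(A)=\ip{\mathbf 1_A}z$.

\medskip\noindent\emph{Step 1: surfaces and curves.}
Let $\mathcal R$ be the set of $f\in\F[x,y]$ with $\deg_xf<\Delta$ and $\deg_yf<n$. It has $q^{n\Delta}$ elements, each of total degree at most $2\Delta$. A \emph{slice} is a set $\{x\}\times\F^2$. The \emph{surface} of $f\in\mathcal R$ is
\[
A_f=\{(x,y,f(x,y)):x,y\in\F\}.
\]
A \emph{curve} is a set
\[
\Gamma(Q,f)=\{(x,y,f(x,y)):Q(x,y)=0\},
\]
where $f,Q\in\mathcal R$, $Q$ is irreducible over $\F$, and $\deg_yQ\ge1$. We need four facts.
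\begin{enumerate}
\item[(F1)] A curve has at most $n$ points in each slice.
\item[(F2)] A curve that shares more than $b$ points with a surface is contained in it.
\item[(F3)] Two distinct curves share at most $b$ points.
\item[(F4)] For $f\ne f'$, the set $A_f\cap A_{f'}$ is covered by fewer than $n$ curves and fewer than $\Delta$ slices. It contains fewer than $n$ curves that have more than $b$ points.
\end{enumerate}
For (F1), $Q(x_0,\cdot)$ is a nonzero polynomial, since otherwise $x-x_0$ would divide $Q$. For (F2), if $\Gamma(Q,f)$ shares more than $b$ points with $A_{f'}$, then B\'ezout's theorem gives $Q\mid f-f'$, so $\Gamma(Q,f)=\Gamma(Q,f')$. For (F3), if $\Gamma(Q,f)$ and $\Gamma(Q',f')$ share more than $b$ points, then $Q$ and $Q'$ are proportional and $Q\mid f-f'$, so the curves coincide.

For (F4), write $f-f'=u(x)\prod_iQ_i$, with each $Q_i$ irreducible and $\deg_yQ_i\ge1$. There are fewer than $n$ factors $Q_i$, and $u$ has fewer than $\Delta$ roots. This gives the cover. If a curve $\Gamma(Q,f_0)$ with more than $b$ points lies in both surfaces, then $Q$ divides $f_0-f$ and $f_0-f'$. The curve is therefore one of the $\Gamma(Q_i,f)$.

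\medskip\noindent\emph{Step 2: the auxiliary functionals.}
On each slice place the $q^2$ rows of a Hadamard matrix of order $q^2$, extended by zero. Let $T_1$ be the resulting set of $d$ vectors, and let
\[
T_2=T_1\cup\Big\{\frac{n^2}q\,\mathbf 1_\Gamma:\ \Gamma\text{ is a curve}\Big\}.
\]
Suppose that $\|z\|_{T_1}\le1$. On each slice, $z$ has Euclidean norm at most $1$, and the sum of its entries is at most $1$ in absolute value. In particular $\|z\|_\infty\le1$. Put
\[
Z=\{\omega\in\F^3:|z(\omega)|>n^{-3}\},\qquad z'=z\mathbf 1_Z,\qquad z''=z-z' .
\]
The set $Z$ has at most $n^6$ points in each slice, so $|Z|\le n^6q$.

Call a curve \emph{heavy} if it contains at least $n^{-10}q$ points of $Z$. By (\ref{q}), $2n^{16}b\le n^{-10}q$. So every heavy curve has more than $b$ points, and by (F3) and Lemma \ref{pack} there are fewer than $2n^{16}$ heavy curves. By (F1), every curve satisfies
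\begin{equation}\label{small}
|z''(\Gamma)|\le n^{-2}q .
\end{equation}
Hence a curve that is not heavy has $\frac{n^2}q|z(\Gamma)|\le n^{-8}+1\le2$.

By homogeneity, Lemma \ref{peaks} applies to $T_2$ with $\phi=2\|\cdot\|_{T_1}$ and $L=2n^{16}\le d$. Since $|T_1|=d$, every centered Gaussian vector with $\max_{t\in T_2}\E\ip tG^2\le1$ satisfies
\begin{equation}\label{aux}
\E\|G\|_{T_2}\le C\sqrt{\log d}.
\end{equation}

\medskip\noindent\emph{Step 3: a fixed vector is small on almost every surface.}
Put $t_f=\frac nq\mathbf 1_{A_f}$. We claim that if $\|z\|_{T_2}\le1$ and $f$ is uniform on $\mathcal R$, then
\begin{equation}\label{tail}
\Pp\big(|\ip{t_f}z|>6\big)\le e^{-n\Delta/3}.
\end{equation}
We keep the notation of Step 2 and treat $z''$ and $z'$ in turn.

\emph{Small entries.} For $x\in\F$ let $S_x=\sum_yz''(x,y,f(x,y))$. The polynomial $f(x,\cdot)$ is uniform among those of degree less than $n$, so its values are uniform and $n$-wise independent. The terms of $S_x$ are bounded by $n^{-3}$, and their variances add up to at most $1/q$. Also, $\E S_x$ is $1/q$ times the sum of $z''$ over the slice, so
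\[
|\E S_x|\le(1+n^6)/q\le n^{-2}.
\]
As $n$ is even, $\E|S_x-\E S_x|^n$ is the same as for fully independent terms. Proposition \ref{facts} gives
\[
\|S_x\|_{L_n}\le n^{-2}+C\big(\sqrt{n/q}+n\cdot n^{-3}\big)\le Cn^{-2}.
\]
Hence $\Pp(|S_x|>1/n)\le(C/n)^n\le e^{-n}$.

The polynomials $f(x,\cdot)$ at any $\Delta$ distinct values of $x$ are independent. So the probability that $|S_x|>1/n$ for at least $\Delta$ values of $x$ is at most $q^\Delta e^{-n\Delta}\le e^{-n\Delta/2}$. We always have $|S_x|\le\sqrt q$, by the Cauchy--Schwarz inequality. Thus, with probability at least $1-e^{-n\Delta/2}$,
\begin{equation}\label{e1}
|z''(A_f)|\le q/n+\Delta\sqrt q\le2q/n .
\end{equation}

\emph{Large entries on heavy curves.} Let $U$ be the union of the heavy curves. By (F4), any $n$ heavy curves lie on $A_f$ for at most one $f$. So at most $(2n^{16})^n$ polynomials have a surface containing $n$ or more heavy curves. Consider any other $f$.

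Each heavy curve $\Gamma\subset A_f$ satisfies $|z'(\Gamma)|\le2n^{-2}q$, by (\ref{small}) and $\|z\|_{T_2}\le1$. Summing over these curves counts their overlaps repeatedly, and by (F3) this causes an error of at most $\binom n2b$. Each remaining heavy curve meets $A_f$ in at most $b$ points, by (F2). Therefore
\begin{equation}\label{e2}
|z'(A_f\cap U)|\le2q/n+n^2b+2n^{16}b\le3q/n .
\end{equation}

\emph{Large entries off heavy curves.} Let $Z_0=Z\setminus U$. Every curve contains fewer than $n^{-10}q$ points of $Z_0$. By (F4), for $f\ne f'$,
\[
|A_f\cap A_{f'}\cap Z_0|\le n^{-9}q+\Delta n^6\le2n^{-9}q .
\]
Apply Lemma \ref{pack} with $S=n^6q$, $s=q/n$ and $j=2n^7$. It shows that for all but $2n^7$ polynomials $f$,
\begin{equation}\label{e3}
|z'(A_f\setminus U)|\le|A_f\cap Z_0|\le q/n .
\end{equation}

The exceptions to (\ref{e2}) and (\ref{e3}) number at most $(2n^{16})^n+2n^7\le q^n$. They form a fraction at most $q^{n-n\Delta}\le e^{-n\Delta/2}$ of $\mathcal R$. Adding (\ref{e1})--(\ref{e3}) proves (\ref{tail}), since $2e^{-n\Delta/2}\le e^{-n\Delta/3}$.

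\medskip\noindent\emph{Step 4: the norm.}
We always have $|\ip{t_f}z|\le nq\|z\|_\infty\le nq\|z\|_{T_2}$. By (\ref{tail}), Lemma \ref{code} applies to $a=t_f$ with $\phi=6\|\cdot\|_{T_2}$, $\Lambda=nq$ and $H=n\Delta/3$. Draw $f_1,\dots,f_M$ independently, with $M=\lfloor e^{H-1}\rfloor$. They are distinct except with probability at most $M^2q^{-n\Delta}\le e^{-2}$. Fix distinct $f_i$ for which the conclusion of the lemma holds. Let $E$ carry the norm $\|\cdot\|_T$, where
\[
T=T_2\cup\{t_{f_1},\dots,t_{f_M}\}.
\]
For every $z$, at most $d^2$ elements of $T$ satisfy $|\ip tz|>12\|z\|_{T_2}$. Lemma \ref{peaks} and (\ref{aux}) give $k(E)\le C\log d$.

\medskip\noindent\emph{Step 5: the laws and their tails.}
For $f\in\{f_1,\dots,f_M\}$, let $g\in\F[x]$ be uniform among the polynomials of degree less than $h$. Let $P_f$ be the law of
\[
Y=\mathbf 1_{\Gamma_g},\qquad\Gamma_g=\Gamma(y-g(x),f)=\{(x,g(x),f(x,g(x))):x\in\F\}.
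\]
These laws form $\mathcal P$. The $q^h$ curves $\Gamma_g$ are distinct, and each has exactly one point in every slice. Consider $\zeta=\ip tY$ for $t\in T$.
\begin{itemize}
\item If $t\in T_1$, then $|\zeta|=1$.
\item If $t=\frac{n^2}q\mathbf 1_\Gamma$, then $0\le\zeta\le n^2$. By (F3), $\zeta\le n^2b/q\le1$ unless $\Gamma_g=\Gamma$, which has probability at most $q^{-h}$.
\item If $t=t_{f'}$ with $f'\ne f$, then $0\le\zeta\le n$. By (F2), $\zeta\le nb/q\le1$ unless $\Gamma_g\subset A_f\cap A_{f'}$. By (F4), this has probability at most $nq^{-h}$. In particular $\E\zeta\le2$.
\item If $t=t_f$, then $\zeta=n$ is constant.
\end{itemize}
In the first three cases, $|\zeta|\le n^2$ and $\Pp(|\zeta|>1)\le nq^{-h}\le e^{-h}$. If $\psi(n^2)\le e^h$, then $\E\psi(|\zeta|)\le\psi(1)+1$, and convexity gives $\|\zeta\|_\psi\le1+\psi(1)$. Centering at most doubles an Orlicz norm. Hence, in all four cases,
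\[
\|\zeta-\E\zeta\|_\psi\le2(1+\psi(1)).
\]
Since $\B^*$ is the convex hull of $T\cup(-T)$, part (a) follows.

\medskip\noindent\emph{Step 6: the lower bound.}
By the last two cases of Step 5, the means satisfy
\[
\|\mu_f-\mu_{f'}\|\ge\ip{t_f}{\mu_f-\mu_{f'}}\ge n-2>2n/3\qquad(f\ne f').
\]
An observation is determined by $g$ and by the polynomial $f(x,g(x))$, whose degree is less than $\Delta+nh=2\Delta$. So all the laws are supported on a common set $\Omega$ with $|\Omega|\le q^{3\Delta}=d^\Delta$. If $N\le n/(4\log d)$, then $4|\Omega|^N\le4e^{n\Delta/4}\le M$. Lemma \ref{count}(a) gives part (b).
\end{proof}

\subsection{Proof of Theorem \ref{light}}

\begin{proof}
Let $n$ be the largest even integer with $n^{85+12\beta}\le d$, and let $h=\lceil n^{2\beta}\rceil$. Then $\psi_\beta(n^2)\le e^h$. For large $d$ we also have $\log h\le n/10$ and $8000\,n^{84}h^6\le d$. Apply Proposition \ref{main}, pad to dimension $d$, and divide the observations by $2(1+\psi_\beta(1))=2e$. The resulting laws have $R_{\psi_\beta}\le1$. For $N\le n/(4\log d)$, every estimator has error greater than $n/(6e)$, with probability at least $3/4$, under one of them. Both $n/(4\log d)$ and $n/(6e)$ exceed $d^\gamma$ for large $d$.
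\end{proof}

\subsection{Proof of Theorem \ref{dich}}

\begin{proof}
Assume (ii), and let $R_\psi(P)\le1$. The ball $\B^*$ contains a $1/2$-net, in the dual norm, of size at most $5^d$. By a union bound and Markov's inequality, for some $u_0$ depending on $\psi$,
\[
\Pp(\|Y-\mu\|>2u)\le\frac{5^d}{\psi(u)}\le\exp\big(-\tfrac12e^{u^\alpha}\big)
\qquad\text{for }u\ge u_0\vee(\log4d)^{1/\alpha}.
\]
Integrating and using (\ref{dv}), we get $\E\|Y-\mu\|^2\le C_\psi k(E)^{2/\alpha}$, with $C_\psi$ depending only on $\psi$.

Let $g_1,\dots,g_N$ be independent standard Gaussian variables. Given the sample, $\sum_ig_i(Y_i-\mu)$ is a Gaussian vector with $R^2\le\sum_i\|Y_i-\mu\|^2$. Gaussian symmetrization and the definition of $k(E)$ give
\[
\E\|\bar\mu_N-\mu\|\le\frac{\sqrt{2\pi}}N\,\E\Big\|\sum_ig_i(Y_i-\mu)\Big\|
\le\sqrt{\frac{2\pi\,k(E)\,\E\|Y-\mu\|^2}N}.
\]
By Markov's inequality, (i) holds with $a=1+2/\alpha$.

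Now assume that (ii) fails, and fix $0<\alpha<1/4$. There are arbitrarily large $u$ with $\psi(u)<\exp(\exp(u^\alpha))$. For such $u$, let $n$ be the largest even integer with $n^2\le u$, and let $h=\lceil\exp(u^\alpha)\rceil$. Then $\psi(n^2)\le e^h$, and $\log h\le3n^{2\alpha}\le n/10$ when $u$ is large.

The space given by Proposition \ref{main} has $\log d\le Cn^{2\alpha}$ for large $n$, so $k(E)\le Cn^{2\alpha}$. After dividing the observations by $2(1+\psi(1))$, we have $R_\psi\le1$, and the error in part (b) still exceeds $1$ for large $n$. Thus $N_\psi(E)\ge cn^{1-2\alpha}$. A bound of the form (i) would force $2\alpha a\ge1-2\alpha$. Since $\alpha$ can be taken arbitrarily small, (i) fails.
\end{proof}

\end{document}
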